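# An Online Algorithm with Optimal Ratio and Regret for Min-Sum Submodular Cover

Claude

*Autonomous unpublished manuscript*

Keywords: online algorithms, submodular functions, approximate regret

## Abstract

We study the online scheduling problem of Streeter and Golovin, in which each of $n$ jobs is a monotone submodular function of a sequence of timed actions. With $N$ actions and costs counted up to time $T$, their algorithm pays at most 4 times the cost of the best fixed schedule, plus a regret of $\tilde O(T\sqrt{Tn\ln N})$.

We improve both the ratio and the regret. For any fixed $\epsilon>0$ and large $T$, our polynomial-time algorithm has ratio $4-(4\pi^2-\epsilon)/\ln^2T$ and regret $O(T^2\ln(1+N/T))$, however many jobs arrive. The constant $4\pi^2$ is optimal among algorithms that evaluate the jobs polynomially many times. The regret is optimal up to a constant factor among all algorithms, even at ratio 4. The same algorithm retains the $1-\frac1e$ guarantee for coverage.

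We also determine the optimal 4-regret under priced feedback and under partially transparent feedback. For opaque feedback we determine it when $N\ge T$ and the jobs ignore the order of actions.

## 1 Introduction

This paper concerns the problem of learning how to divide time among activities so that a stream of jobs is finished quickly. Streeter and Golovin [15] formulated the problem, applied it to algorithm portfolios and database query processing, and gave an online greedy algorithm for it. They left open the question of lower bounds on its approximate regret. For the objective of minimizing completion time, we give a better algorithm and prove matching lower bounds.

### 1.1 Formal setup

We are given a set $\mathcal A$ of $N\ge2$ *actions* and an integer $T\ge3$. Action $a$ has a real duration $\tau_a\ge1$. A *schedule* $S$ is a finite sequence of actions, repetitions allowed, and $\ell(S)$ is its total duration. Write $\oplus$ for concatenation. As in [15], a *job* is a function $f$ from schedules to $[0,1]$ such that, for all $S_1$, $S_2$ and $a$:

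1. (monotonicity) $f(S_1\oplus S_2)\ge\max\{f(S_1),f(S_2)\}$;
2. (submodularity) $\partial_af(S_1\oplus S_2)\le\partial_af(S_1)$, where $\partial_af(S)=(f(S\oplus a)-f(S))/\tau_a$.

A job is *order-free* if $f(S)$ depends only on how many times each action occurs in $S$.

Let $S_{\langle t\rangle}$ be the longest prefix of $S$ with duration at most $t$. Thus an interrupted action earns nothing; partial credit is treated in §4.5. The *cost* of a schedule is
$$c^T(f,S)=\int_0^T\big(1-f(S_{\langle t\rangle})\big)\,dt .$$

Jobs $f_1,\dots,f_n$ are fixed in advance, and the algorithm selects $S_i$ before learning anything about $f_i$. Its $\alpha$-*regret* is
$$R_\alpha=\sum_{i=1}^nc^T(f_i,S_i)-\alpha\min_S\sum_{i=1}^nc^T(f_i,S).$$
The regret $R_{cost}$ of [15] does not truncate the benchmark's cost at $T$, so $R_{cost}\le R_4\le R_\alpha$ for $\alpha\le4$.

We use the four feedback models of [15]. With *full information*, $f_i$ can be evaluated freely after round $i$. With *priced* feedback, nothing is seen unless the algorithm buys this access, which adds $TC$ to the regret. With *partially transparent* feedback, it sees $f_i$ on all prefixes of $S_i$. With *opaque* feedback, it sees only $f_i(S_i)$.

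**Example 1.** Let each action be a fresh run of some randomized solver with a time limit, and let $f_i(S)$ be the probability that a run in $S$ solves the $i$th instance. This is an order-free job, and its cost is the expected waiting time, capped at $T$.

### 1.2 Summary of results

Fix $\epsilon\in(0,\frac1{10}]$. Throughout the paper,
$$\omega=\frac{\pi}{\ln T+8/\epsilon},\qquad\kappa=(1-3\epsilon)\omega^2,\qquad\alpha=\frac4{1+\kappa},\qquad D=T\ln\Big(1+\frac NT\Big).$$
Thus $\alpha<4$, and $\alpha=4-(1-3\epsilon-o(1))\,4\pi^2/\ln^2T$ as $T\to\infty$. The constants in our upper bounds depend only on $\epsilon$. They are large, and we have not optimized them.

Our main result is an efficient algorithm with $\mathbb E[R_\alpha]=O(TD)$ for every $n$ (Theorem 2). The ratio is optimal through its second-order term (Theorem 1), and the regret is optimal up to a constant factor (Theorem 7). Table 1 lists the bounds for all four models.

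Table 1: Orders of expected regret. Every entry may be capped at $Tn$.

| Feedback | Upper bound of [15], ratio 4 | Our upper bound, ratio $\alpha$ | Our lower bound, ratio 4 |
|---|---|---|---|
| Full | $(\ln n)^{3/2}T\sqrt{Tn\ln N}$ | $TD$ | $TD$ |
| Priced | $(T\ln n)^{5/3}(C\ln N)^{1/3}n^{2/3}$ | $TD+T\sqrt{CDn}$ | $TD+T\sqrt{CDn}$ |
| Partially transparent | $(T\ln n)^2\sqrt{nN\ln N}$ | $TN$ | $TN$ |
| Opaque | $(T\ln n)^2(N\ln N)^{1/3}n^{2/3}$ | $T^2N$ (order-free), $T^3N$ (general) | $T^2N$ (for $N\ge T$) |

The lower bounds hold for $N,T\ge256$, use order-free jobs, and need no complexity assumption. They answer the cost half of the second open problem in [15].

The full-information algorithm simultaneously has $(1-\frac1e)$-regret $O(\sqrt{Tn\ln(2+N/T)})$ for coverage (Theorem 3). The cost bounds also extend to a continuum of durations (Theorem 9).

## 2 Related Work

Feige, Lovász and Tetali [5] proved that 4 is the approximation threshold of MIN-SUM SET COVER. Streeter and Golovin [15] extended the ratio to submodular jobs and to the online setting. For unit durations their full-information bound has no $\ln n$ factor. To our knowledge, their bounds were the best available for general jobs. For online MIN-SUM SET COVER, Fotakis *et al.* [7] and Gergatsouli and Tzamos [9] used convex relaxations. The latter reach ratio 4, with regret growing as $\sqrt n$ under full information and as $n^{2/3}$ under limited feedback.

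The coverage objective has received more attention. Harvey, Liaw and Soma [10] used first-order regret bounds to obtain regret $O(\sqrt{Tn\ln(N/T)})$ for set functions, with an arbitrarily small loss in the ratio. Nikolaou and Terzi [13] obtained a $\sqrt n$ rate with bandit feedback, and our estimator for order-free jobs uses occurrence counts, as theirs does. Quinn and Aggarwal [14] obtained bounds independent of $n$ at ratios strictly weaker than the one their analysis certifies. These include $1-\frac1e$ under a cardinality constraint. Theorem 3 is not meant to compete with such bounds. It shows that our cost guarantee does not sacrifice the coverage guarantee of [15].

Trading a little of the ratio for bounded regret is a known principle; see Foster *et al.* [6], who also use the log-barrier for bandit feedback. Applied to the analysis in [15], it gives a ratio above 4. Our main technical step is to show that the greedy analysis has slack of order $1/\ln^2(eT/t)$ at time $t$, and that this slack pays for learning. The slack resembles the logarithmic remainder in Hardy's inequality [2]. The constant $4\pi^2$ comes from the same extremal problem as Hardy's inequality on a finite interval [4].

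Several other tools are borrowed. Our Poisson sampling is a continuous form of the sampling in [15]; a different Poisson process for submodular maximization appears in [8]. Our learning rates follow [1], and regularizers that combine entropy with the log-barrier appear in [3]. The instance in Theorem 1 combines the weighted disjoint copies of [5] with the hidden-set method of [12].

## 3 Offline Algorithms

This section gives the limit on the ratio and the deterministic inequality on which all our cost bounds rest.

### 3.1 Computational complexity

**Theorem 1.** *For every $\epsilon'>0$ there is $\delta>0$ such that the following holds for all large $T$. There is a distribution over order-free jobs $f$, on at most $T^2$ unit-duration actions and all with the same optimal cost $\mathrm{OPT}\ge\frac12$, such that any randomized algorithm that evaluates $f$ at most $2^{T^\delta}$ times outputs a schedule $S$ with*
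$$\mathbb E[c^T(f,S)]\ge\Big(4-\frac{4\pi^2+\epsilon'}{\ln^2T}\Big)\mathrm{OPT}.$$

The proof is in Appendix A. An online algorithm can be run on $n$ copies of one job, returning the schedule of a random round. Hence polynomially many evaluations per round cannot give regret $\mathrm{poly}(N,T)\,n^{1-\Omega(1)}$ at ratio $4-K/\ln^2T$ for any constant $K>4\pi^2$.

### 3.2 A randomized greedy schedule

Informally, let $U(t)$ be the work that a greedy schedule leaves unfinished at time $t$, and let $H(x)$ be the same quantity for the benchmark. Greediness gives $U(t)+xU'(t)\le H(x)$. Setting $t=2x$ and integrating yields the factor 4, which is essentially the argument of [5]. We replace $2x$ by a slightly different function.

#### 3.2.1 Choosing the blocks

For $x\in[1,T]$, define
$$s(x)=\frac4\epsilon+\ln\frac Tx,\qquad y(x)=2(1-\epsilon)\,\omega\cot(\omega s(x)),\qquad\theta(x)=x\,(2+y(x)).$$

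**Lemma 1.** *On $[1,T]$, both $\theta(x)/x$ and $\theta'(x)$ lie in $[2-\epsilon,2+\epsilon]$, and*
$$(1+\kappa)\,\theta(x)+\frac{4x}{\theta'(x)}\le4x-\frac{\epsilon x}{s(x)^2}.$$

*Proof.* Put $c=1-\epsilon$ and $\zeta=\omega/\sin(\omega s)$. Since $\omega s\in[4\omega/\epsilon,\pi-4\omega/\epsilon]$, we have $1/s\le\zeta\le\pi\epsilon/8\le0.4\epsilon$. Moreover $y^2=4c^2(\zeta^2-\omega^2)$ and $\theta'=2+y+2c\zeta^2$. In particular $|y|\le0.8\epsilon$, and the first claim follows. Next,
$$(2-y)\theta'-4=4c^2\omega^2+4c\zeta^2\Big(\epsilon-\frac y2\Big)\ge4c^2\omega^2+2.1\,\epsilon\zeta^2 .$$
Multiplying by $x/\theta'$ and using the first claim gives
$$4x-\theta-\frac{4x}{\theta'}\ge\frac{4c^2}{(2+\epsilon)^2}\,\omega^2\theta+\epsilon\zeta^2x\ge\kappa\theta+\frac{\epsilon x}{s^2}.\qquad\square$$

Let $x^\star\in(1,T)$ satisfy $\theta(x^\star)-\theta(1)=T$. It exists because $\theta'\ge1.9$ and $T\ge3$. Starting from $x_0=1$, put
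$$\sigma_j=\frac{\epsilon}{50\,s(x_{j-1})^2},\qquad x_j=(1+\sigma_j)\,x_{j-1},$$
except that a step that would pass $x^\star$ or $T$ is shortened to end there. Stop at $x_J=T$. Define
$$t_j=\theta(x_j)-\theta(1),\qquad I_j=(t_{j-1},t_j],\qquad b_j=t_j-t_{j-1}.$$
We call $I_j$ the $j$th *block*. The $\sigma_j$ are increasing and below $10^{-3}$. Also $b_j\le2.1\sigma_jx_{j-1}$, $t_J\le2.1T$, and some block ends at $T$.

**Fact 1.** *We have $J=O(\ln^3T)$ and $V_j:=\sum_{l\le j}\sigma_l^2x_l\le2\sigma_jx_{j-1}$. For each fixed $k\ge0$,*
$$\sum_jx_j\sigma_j^{-k}\le\sum_j\sqrt{Tx_j}\,\sigma_j^{-k}=O(T).$$

*Proof.* All but two steps satisfy $\sigma_lx_l=(1+\sigma_l)(x_l-x_{l-1})$. Hence $V_j\le\sigma_j(1+3\sigma_j)x_j\le2\sigma_jx_{j-1}$.

For an integer $m\ge0$, consider the indices $j$ with $m\le\ln(T/x_{j-1})<m+1$. They have $1/\sigma_j=O((m+1)^2)$, so there are $O((m+1)^2)$ of them. Each has $x_j\le2Te^{-m}$. Summing over $m$ proves the other claims. $\square$

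#### 3.2.2 Generating the schedule

Given distributions $p_1,\dots,p_J$ on $\mathcal A$, let each action $a$ arrive by an independent Poisson process whose rate in $I_j$ is $p_j(a)/\tau_a$. The *Poisson schedule* $S(t)$ lists the arrivals up to $t$ in order. The parameter $t$ is used only to generate the schedule, whose actions are then performed consecutively.

We use the following case of the Mecke equation [11, Theorem 4.1]. For bounded measurable $F$,
$$\mathbb E\sum_{t\in I_j:\ a\text{ arrives at }t}F(t,S(t-))=\frac{p_j(a)}{\tau_a}\int_{I_j}\mathbb E\,F(t,S(t))\,dt.\tag{3.1}$$
In particular, $\mathbb E[\ell(S(t))]=t$.

**Lemma 2.** *Let $u(t)=\mathbb E[1-f(S(t))]$. Then $-u'(t)=\sum_ap_j(a)\,\mathbb E[\partial_af(S(t))]$ inside $I_j$. Any schedule $S'$ that has $S(t_j)$ as a prefix satisfies*
$$\mathbb E[c^T(f,S')]\le\int_0^{t_j}u(t)\,dt+Tu(t_j).$$

*Proof.* For the first claim, apply (3.1) to the increments of $f$. For the second, an action $a$ that arrives at $t\le t_j$ contributes at most $\tau_a(1-f(S(t-)))$ to the cost. The time after $S(t_j)$ has been performed contributes at most $T(1-f(S(t_j)))$. Now apply (3.1) again. $\square$

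The usual greedy inequality takes the following form.

**Fact 2.** *For any schedule $S^*$ and $x>0$ there are weights $q_a\ge0$ with $\sum_aq_a\le x$ such that, for every job $f$ and every schedule $S$,*
$$f(S^*_{\langle x\rangle})-f(S)\le\sum_aq_a\,\partial_af(S).$$

Indeed, let $q_a$ be the time that $S^*_{\langle x\rangle}$ spends on $a$. Monotonicity gives $f(S^*_{\langle x\rangle})\le f(S\oplus S^*_{\langle x\rangle})$, and submodularity bounds the increment of each appended action by its increment at $S$.

#### 3.2.3 Handling errors

The next lemma shows that the ratio $\alpha$ survives multiplicative errors in each block. It also leaves room for extra cost terms $\sigma_j^2x_jU_{j-1}$, which will pay for exploration.

**Lemma 3.** *Let $U_0\ge\dots\ge U_J\ge0$ and $d_j=U_{j-1}-U_j$. Let $H\ge0$ be non-increasing on $[0,T]$, with $H=U_0$ on $[0,1)$. Suppose that, for every $j$ and some $E_j\ge0$,*
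$$b_j\big(U_j-H(x_j)\big)\le x_j\big((1+10\sigma_j)d_j+\sigma_j^2U_{j-1}+E_j\big).\tag{3.2}$$
*Then*
$$\Lambda:=\sum_j(b_j+\sigma_j^2x_j)U_{j-1}+TU_J\le\alpha\int_0^TH(x)\,dx+3\sum_jx_jE_j .$$

*Proof.* Let $\lambda_j=(x_j-x_{j-1})/b_j$. By the mean value theorem, $\lambda_j=1/\theta'(\xi_j)\le1/1.9$ for some $\xi_j\in[x_{j-1},x_j]$. Multiply (3.2) by $4\lambda_j$, sum over $j$, and add $4U_0$ to both sides. We have
$$U_0+\sum_j(x_j-x_{j-1})H(x_j)\le\int_0^TH .$$
Substituting $U_j=U_J+\sum_{l>j}d_l$ in the remaining terms gives
$$\sum_j\big(4x_{j-1}-4\lambda_jx_j(1+10\sigma_j)-3V_j\big)d_j+(4T-3V_J)U_J\le4\int_0^TH+3\sum_jx_jE_j.\tag{3.3}$$
The same substitution gives $\Lambda=\sum_j(t_j+V_j)d_j+(t_J+V_J+T)U_J$. It suffices to show that the left side of (3.3) dominates $(1+\kappa)\Lambda$ coefficient by coefficient.

For $U_J$ this follows from $t_J\le2.1T$, $V_J\le0.002T$ and $\kappa<0.01$. For $d_j$, write $\xi=\xi_j$ and $\sigma=\sigma_j$. We have $x_j\le(1+\sigma)\xi$, $t_j\le\theta(\xi)+2.1\sigma\xi$ and $V_j\le2\sigma\xi$. Therefore
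$$\begin{aligned}
(1+\kappa)(t_j+V_j)+3V_j+4\lambda_jx_j(1+10\sigma)&\le(1+\kappa)\theta(\xi)+\frac{4\xi}{\theta'(\xi)}+38\sigma\xi\\
&\le4\xi-12\sigma\xi&&\text{(Lemma 1)}\\
&\le4x_{j-1}.
\end{aligned}$$
The second line uses $\epsilon/s(\xi)^2\ge50\sigma$. $\square$

## 4 Online Algorithms

Our online algorithm learns the distribution $p_j$ of each block with a separate experts algorithm. In each feedback model we verify (3.2) and apply Lemma 3.

### 4.1 Background: the experts problem

On round $i$, an experts algorithm chooses a distribution $p^i$ on $\mathcal A$ and then receives a payoff vector $z^i$. We use follow-the-regularized-leader with a parameter $\beta\ge0$. Let
$$\phi'(p)=-\frac1\beta\ln\Big(1+\frac\beta p\Big),\qquad\Psi(p)=\sum_a\big(\phi(p_a)-\phi(1/N)\big),\qquad D(\beta)=\frac{\ln(1+\beta N)}\beta .$$
Up to scaling and a constant, $\Psi$ is the negative Bose–Einstein entropy. For $\beta=0$ we take limits, obtaining the log-barrier and $D(0)=N$. In all cases $\phi''(p)=1/(p(p+\beta))$, so $\Psi\ge0$ on distributions. The algorithm chooses
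$$p^i=\arg\max_p\Big\{\sum_{l<i}\langle p,z^l\rangle-\frac{\Psi(p)}{\eta_i}\Big\}.$$
Computing $p^i$ amounts to solving one monotone equation for a Lagrange multiplier. We assume exact real arithmetic.

The function $\phi$ is decreasing and $-p\,\phi'(p)$ is non-decreasing. Integrating $-\phi'$ over $[\sigma/N,1/N]$, and over $[0,1/N]$, gives
$$\Psi(u)\le D(\beta)\ln\frac1\sigma\quad\text{if all }u_a\ge\frac\sigma N,\qquad\Psi(u)\le D(\beta)+N\ln\Big(1+\frac1{\beta N}\Big)\quad\text{if }\beta>0.\tag{4.1}$$
We also have $D(\beta)\ge\min\{N,1/\beta\}\ln2$. The next two lemmas follow standard arguments and are proved in Appendix A. Both hold for every realization of the payoffs.

**Lemma 4.** *If the $\eta_i$ are non-increasing and $\eta_i(p^i_a+\beta)z^i_a\le\frac15$ for all $i$ and $a$, then every distribution $u$ satisfies*
$$\sum_i\langle u-p^i,z^i\rangle\le\frac{\Psi(u)}{\eta_n}+\sum_i\eta_i\sum_ap^i_a(p^i_a+\beta)(z^i_a)^2 .$$

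**Lemma 5.** *Suppose $0\le z^i_a\le\min\{1/p^i_a,1/\beta\}$. Let $\Gamma_i=\sum_{l\le i}\langle p^l,z^l\rangle$ and $\eta_i=\frac1{10}\sqrt{D(\beta)/(D(\beta)+\Gamma_{i-1})}$. Then*
$$\sum_i\langle u,z^i\rangle\le\Gamma_n+\Big(1+\frac{10\Psi(u)}{D(\beta)}\Big)\sqrt{D(\beta)\big(D(\beta)+\Gamma_n\big)}.$$

### 4.2 Full information

Let $w_j(t)=e^{(t-t_j)/T}$ for $t\in I_j$. These weights lie in $[e^{-3\sigma_j},1]$ and are needed only for the coverage guarantee. Let $\mathcal E_j$ be the algorithm of Lemma 5 with $\beta=1/b_j$, and write $D_j=D(1/b_j)$. Since $b_j\le T$, we have $D_j\le D$.

**Algorithm PG (Poisson greedy)**

Input: experts algorithms $\mathcal E_1,\dots,\mathcal E_J$.

On each round $i=1,\dots,n$:

1. Obtain a distribution $p^i_j$ from each $\mathcal E_j$.
2. Generate the Poisson schedule $S_i(\cdot)$ from these distributions, and select $S_i=S_i(t_J)$.
3. For each block $j$ and action $a$, compute the payoff $z^i_j(a)$ as follows and give it to $\mathcal E_j$. If $p^i_j(a)\le1/b_j$, the payoff is $\int_{I_j}w_j(t)\,\partial_af_i(S_i(t))\,dt$. Otherwise it is
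$$\frac1{p^i_j(a)}\sum_{t\in I_j:\ a\text{ arrives at }t}w_j(t)\big(f_i(S_i(t))-f_i(S_i(t-))\big).\tag{4.2}$$

A round uses $O(NT)$ evaluations of $f_i$ in expectation. The algorithm does not need to know $n$.

**Theorem 2.** *With full information,* **PG** *has $\mathbb E[R_\alpha]=O(TD)$ for every $n$.*

*Proof.* Fix a benchmark schedule $S^*$, and define
$$H(x)=\sum_i\big(1-f_i(S^*_{\langle x\rangle})\big),\qquad U(t)=\sum_i\mathbb E\big[1-f_i(S_i(t))\big],\qquad U_j=U(t_j).$$
The benchmark's total cost is $\int_0^TH$. By Lemma 2, applied conditionally on earlier rounds, the algorithm's expected total cost is at most $\Lambda$. Let
$$M_j(a)=\sum_i\mathbb E\int_{I_j}w_j(t)\,\partial_af_i(S_i(t))\,dt,\qquad g_j=-\int_{I_j}w_j(t)U'(t)\,dt\le d_j .$$
Fact 2 implies that, for every $x>0$,
$$\int_{I_j}w_j(t)\big(U(t)-H(x)\big)\,dt\le x\max_aM_j(a).\tag{4.3}$$

The first payoff formula is at most $b_j$ and the second is at most $1/p^i_j(a)$. The algorithm uses whichever has the smaller bound, so Lemma 5 applies. By (3.1), the two formulas have the same conditional mean. Hence $\mathbb E\sum_iz^i_j(a)=M_j(a)$, and Lemma 2 gives $\mathbb E\sum_i\langle p^i_j,z^i_j\rangle=g_j$. By Jensen's inequality, every fixed distribution $u$ satisfies
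$$\sum_au_aM_j(a)\le g_j+\Big(1+\frac{10\Psi(u)}{D_j}\Big)\sqrt{D_j(D_j+d_j)}.\tag{4.4}$$

Let $u$ put mass $1-\sigma_j$ on a maximizer of $M_j$ and spread the rest uniformly. By (4.1) and the AM–GM inequality,
$$(1-\sigma_j)\max_aM_j(a)\le d_j+\Big(1+10\ln\frac1{\sigma_j}\Big)\sqrt{D_j(D_j+d_j)}\le(1+\sigma_j)d_j+O(D_j/\sigma_j^2).$$
If $U_j\le H(x_j)$, then (3.2) is trivial. Otherwise the left side of (4.3) at $x=x_j$ is at least $e^{-3\sigma_j}b_j(U_j-H(x_j))$. Since $e^{3\sigma_j}(1+\sigma_j)^2/(1-\sigma_j)\le1+10\sigma_j$, inequality (3.2) holds with $E_j=O(D_j/\sigma_j^2)$. One factor $1+\sigma_j$ is unused here, and we keep it for §4.5.

Lemma 3 and Fact 1 now give $\mathbb E[R_\alpha]\le3\sum_jx_jE_j=O(TD)$. $\square$

For coverage, [15] requires schedules of expected duration $T$. The prefix $S_i(T)$ of our schedule has this property, so we define
$$R_{coverage}=\Big(1-\frac1e\Big)\max_S\sum_if_i(S_{\langle T\rangle})-\sum_if_i(S_i(T)).$$

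**Theorem 3.** *The same run of* **PG** *has $\mathbb E[R_{coverage}]=O\big(\sqrt{Tn\ln(2+N/T)}\big)$.*

*Proof.* We have $N\ln(1+b_j/N)\le\sqrt{b_j\min\{b_j,N\}}\le2\sqrt{b_jD_j}$. Taking $u$ to be a point mass in (4.4), and using (4.1), gives
$$\max_aM_j(a)\le g_j+\rho_j,\qquad\rho_j=O\Big(\sqrt{(D_j+b_j)(D_j+d_j)}\Big).$$
Let $S^*$ maximize coverage. Apply (4.3) with $x=T$, multiply by $e^{(t_j-T)/T}$, and sum over the blocks contained in $(0,T]$. This yields
$$\int_0^Te^{(t-T)/T}\Big(\frac{U(t)-H(T)}T+U'(t)\Big)dt\le\sum_j\rho_j .$$
The left side equals $U(T)-H(T)-e^{-1}(U(0)-H(T))$. As $U(0)\le n$, it follows that $\mathbb E[R_{coverage}]\le\sum_j\rho_j$.

Next, $D_j\le b_jD/T+b_j\ln(T/b_j)\le b_jD/T+\sqrt{Tx_j}$. So $\sum_j(D_j+b_j)=O(D+T)$ by Fact 1. Since $\sum_jd_j\le n$, Cauchy–Schwarz gives $\sum_j\rho_j=O(\sqrt{(D+T)(D+T+n)})$. The regret is also at most $n$, so it is $O(\sqrt{n(D+T)})$. $\square$

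### 4.3 Dealing with limited feedback

We keep the notation of the proof of Theorem 2.

#### 4.3.1 The priced feedback model

On each round, buy access to the job independently with probability $\gamma$. Use the payoffs of **PG** on those rounds, and zero payoffs otherwise.

**Theorem 4.** *With priced feedback and $\gamma=\min\{1,\sqrt{D/(Cn)}\}$, the expected $\alpha$-regret, including payments, is $O(TD+T\sqrt{CDn})$.*

*Proof.* All expected payoffs are multiplied by $\gamma$. Thus (4.4) holds with $D_j/\gamma$ in place of $D_j$ under the square root. The proof of Theorem 2 then bounds the regret by $O(TD/\gamma)+TC\gamma n$. $\square$

#### 4.3.2 The partially transparent feedback model

Formula (4.2) involves only the values of $f_i$ on prefixes of $S_i$. Use it for every action, and run the algorithm of Lemma 5 with $\beta=0$.

**Theorem 5.** *With partially transparent feedback, $\mathbb E[R_\alpha]=O(TN)$.*

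*Proof.* The payoffs lie in $[0,1/p^i_j(a)]$ and have the same conditional means as before. The proof of Theorem 2 therefore applies with $D_j=D(0)=N$. $\square$

#### 4.3.3 The opaque feedback model

On each round, generate $S_i(\cdot)$ as before. Independently choose at most one block to *explore*, taking block $j$ with probability $\gamma_j=\sigma_j^2x_j/T$. These probabilities sum to $V_J/T<1$. Unexplored blocks receive zero payoffs, and if no block is explored we select $S_i(t_J)$.

Suppose block $j$ is explored. Write $p=p^i_j$, and let $Y=1-f_i(S_i)$ be the observed unfinished work. There are two variants.

- *Order-free jobs.* Select $S_i=S_i(t_j)$. Let $K_a$ count the arrivals of $a$ in $I_j$, and let $\mu_a=b_jp(a)/\tau_a$ be its mean. Put $B_j=x_j$ and
$$z^i_j(a)=\frac{Y(\mu_a-K_a)}{\gamma_j\,p(a)}.$$
- *General jobs.* Draw an action $A\sim p$ and a uniform sign $\chi$. Select $S_i(t_j)$ if $\chi=1$, and $S_i(t_j)\oplus A$ otherwise. Put $B_j=x_j^2$ and
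$$z^i_j(a)=\mathbf 1[a=A]\,\frac{2b_j\chi Y}{\gamma_j\,p(a)\,\tau_a}.$$

In both variants, $\mathcal E_j$ uses $\beta=0$ and the constant learning rate $\eta=\sigma_j^2\gamma_j/(2B_j)$.

**Theorem 6.** *With opaque feedback, $\mathbb E[R_\alpha]=O(T^2N)$ for order-free jobs and $\mathbb E[R_\alpha]=O(T^3N)$ for general jobs.*

*Proof.* By Lemma 2, the expected total cost is at most $\sum_jb_jU_{j-1}+TU_J+\sum_j\gamma_jTU_j\le\Lambda$.

Condition on the rounds before $i$. We claim that in both variants $p(a)z^i_j(a)\le B_j/\gamma_j$, and
$$\mathbb E[z^i_j(a)]=b_j\,\mathbb E[\partial_af_i(S_i(t_j))],\qquad\mathbb E\sum_a\big(p(a)z^i_j(a)\big)^2\le\frac{B_j}{\gamma_j}\,\mathbb E\big[1-f_i(S_i(t_{j-1}))\big].$$
For general jobs these statements follow from the definition, using $2b_j\le x_j$ and $Y^2\le1-f_i(S_i(t_{j-1}))$.

For order-free jobs, the first statement follows from $\sum_a\mu_a\le b_j\le x_j$. The mean follows from the Poisson identity $\mathbb E[K_aF(K_a)]=\mu_a\mathbb E[F(K_a+1)]$, because one more arrival of $a$ has the same effect as appending $a$. For the second moment, the bound $1-f_i(S_i(t_{j-1}))$ on $Y^2$ is independent of $K_a$, and $K_a$ has variance $\mu_a$. This proves the claim.

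Let $m_j(a)=b_j\sum_i\mathbb E[\partial_af_i(S_i(t_j))]\ge0$. By submodularity and Lemma 2, $\mathbb E\sum_i\langle p^i_j,z^i_j\rangle\le d_j$. Apply Lemma 4 with $u$ putting mass $1-\sigma_j$ on a maximizer of $m_j$ and the rest uniformly. This gives
$$(1-\sigma_j)\max_am_j(a)\le d_j+\frac{\sigma_j^2}2U_{j-1}+\frac{N\ln(1/\sigma_j)}\eta .$$
Fact 2 gives $b_j(U_j-H(x_j))\le x_j\max_am_j(a)$. Hence (3.2) holds, again with a factor $1+\sigma_j$ to spare, and $x_jE_j=O(NTB_j\sigma_j^{-5})$. Lemma 3 and Fact 1 complete the proof. $\square$

### 4.4 Lower bounds on regret

The following theorems hold for all $N,T\ge256$ and $n\ge1$, with unit durations and order-free jobs. They apply to $R_{cost}$, and hence to $R_4$ and $R_\alpha$. The proofs are in Appendix A.

**Theorem 7.** *Every algorithm has worst-case expected 4-regret $\Omega(T\min\{n,D\})$ with full information, and $\Omega(T\min\{n,D+\sqrt{CDn}\})$ with priced feedback.*

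**Theorem 8.** *Every algorithm has worst-case expected 4-regret $\Omega(T\min\{n,N\})$ with partially transparent feedback. If $N\ge T$, it has worst-case expected 4-regret $\Omega(T\min\{n,TN\})$ with opaque feedback.*

The proofs use the *trivial job* $f\equiv1$, which the definition permits. Some such job is necessary for large $n$. If every job has $f(\langle\rangle)=0$, then the benchmark costs at least $n$, and Theorem 2 makes the expected 4-regret eventually negative.

### 4.5 Real-valued durations

The first open problem in [15] concerns the expense of discretizing durations, which is linear in the number of time steps. Let the actions now be all pairs $(v,\tau)\in\mathcal V\times\mathbb R_{>0}$, where $\mathcal V$ is a finite set of activities. Let $S_{\langle t\rangle}$ include the performed part of an interrupted action, as in [15].

Assume that $f(S\oplus(v,\tau))$ is non-decreasing in $\tau$ and equals $f(S)$ for $\tau<1$. The second assumption takes the shortest useful duration as the unit of time. No continuity is assumed.

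**Theorem 9.** *In this setting, Theorems 2, 4, 5 and 6 hold with $N=|\mathcal V|\ln T$, using $O(|\mathcal V|\ln^6T)$ experts in total.*

*Proof.* In block $j$, allow only the durations $(1+\sigma_j)^l$ with $0\le l\le\lceil\log_{1+\sigma_j}T\rceil$. This gives $O(N/\sigma_j)$ actions, and the total follows from $J=O(\ln^3T)$ and $1/\sigma_j=O(\ln^2T)$.

In the proof of Fact 2, after applying submodularity, drop the actions shorter than 1 and round the others up. For $x\le T$, Fact 2 then holds with $\sum_aq_a\le(1+\sigma_j)x$, and the proofs above left this factor spare. Lemma 2 is unchanged, and $H$ is still non-increasing and equal to $U_0$ on $[0,1)$. The larger action sets multiply each $E_j$ by $O(1/\sigma_j)$, which Fact 1 absorbs. $\square$

## 5 Open Problems

1. *Opaque feedback.* Our bounds differ by a factor $T$ for jobs that depend on the order of actions. They also do not match when $N$ is much smaller than $T$.
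2. *Explicit set systems.* Theorem 1 counts evaluations of the job. We do not know whether the same second-order term is the threshold for explicitly given MIN-SUM SET COVER instances.
3. *Weaker conditions.* The bounds of [15] also hold under a condition weaker than submodularity (their Condition 2). Our proofs use Fact 2, and do not cover that generality.

## 6 Conclusions

For online MIN-SUM SUBMODULAR COVER, the best ratio achievable with polynomially many evaluations is $4-(4\pi^2+o(1))/\ln^2T$. The optimal full-information 4-regret is $\Theta(T\min\{n,T\ln(1+N/T)\})$. Both upper bounds come from the slack identified in Lemma 1, which also pays for learning under limited feedback.

## Appendix A: Additional Proofs

**Proof of Theorem 1.** Fix $\delta\in(0,\frac1{10}]$ and let $T$ be large. Put
$$L=(1-4\delta)\ln T,\qquad k=\lceil T^{2\delta}\rceil,\qquad r=\lceil T^\delta\rceil,\qquad A=e^{L/2}T^\delta.$$

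*The weights.* Let $\nu\in(0,\frac\pi{2L})$ solve $\nu\tan(\nu L)=\frac12$. Define $\psi(s)=\cos(\nu s)$ for $|s|\le L$, and $\psi(s)=\cos(\nu L)e^{-(|s|-L)/2}$ otherwise. This function is continuously differentiable. Its second derivative is $-\nu^2\psi$ on $(-L,L)$ and $\psi/4$ outside $[-L,L]$. Writing $I=\int\psi^2\ge L$, integration by parts gives $\int\psi'^2\le\nu^2I$.

Let $F(\lambda)=A\sqrt\lambda\,\psi(\ln\lambda)$. Then $F'=A\lambda^{-1/2}(\psi/2+\psi')$, and $F''=A\lambda^{-3/2}(\psi''-\psi/4)\le0$ almost everywhere. Thus $F'$ is non-increasing, is at most $Ae^{L/2}$, and vanishes for $\lambda\ge e^L$. Substituting $\lambda=e^s$ gives
$$\int_0^\infty\frac{FF'}\lambda\,d\lambda=\frac{A^2I}2,\qquad\int_0^\infty F'^2\,d\lambda\le A^2I\Big(\frac14+\nu^2\Big).\tag{A.1}$$
Let $\mu(\lambda)=\lceil F'(\lambda)\rceil$ and $G=\max\mu\le T^{1-3\delta}+1$. Choose $w_1\ge\dots\ge w_G>0$ so that $\mu(\lambda)=|\{g:w_g>\lambda\}|$ almost everywhere, and let $W=\sum_gw_g$.

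*The job.* Take $G$ groups of $T$ actions. In each group, mark a uniformly random set of $k+r$ actions as hidden. Define
$$\chi(h)=\begin{cases}e^{-h/k}&h\le r,\\ e^{-r/k}\big(1-\frac{h-r}k\big)^+&h\ge r.\end{cases}$$
This function is convex, non-increasing, and at most $e^{-h/k}$. If $S$ contains $h_g$ distinct hidden actions and $y_g$ distinct other actions of group $g$, let
$$1-f(S)=\frac1W\sum_gw_g\Big(e^{-y_g/k}\chi(h_g)-\frac1T\Big)^+ .$$
The increments of $1-e^{-y/k}\chi(h)$ in either variable are non-negative and non-increasing in both variables. Capping at $1-\frac1T$ and averaging preserve monotone submodularity, so $f$ is a job. Its optimal cost does not depend on the hidden sets, and is at least $1-f(\langle\rangle)\ge\frac12$.

*The optimal cost.* Performing the hidden actions group by group removes term $g$ by time $g(k+r)$. By (A.1) and the triangle inequality in $L^2$,
$$\sum_gg\,w_g=\frac12\int\mu(\mu+1)\,d\lambda\le\frac12\int_0^{e^L}(F'+2)^2\,d\lambda\le\frac{A^2}2\Big(\sqrt{I(\tfrac14+\nu^2)}+2T^{-\delta}\Big)^2 .$$
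Hence
$$\mathrm{OPT}\le\big(1+O(T^{-\delta})\big)\frac{kA^2I}{2W}\Big(\frac14+\nu^2\Big).\tag{A.2}$$

*What the algorithm sees.* Let $f_0$ be defined like $f$, with $e^{-h/k}$ in place of $\chi(h)$. It does not depend on the hidden sets. Term $g$ is the same in $f$ and $f_0$ if $h_g\le r$. It is zero in both if $h_g+y_g\ge k\ln T$. So for a fixed schedule $S$,
$$\mathbb P[f(S)\ne f_0(S)]\le G\Big(\frac{(k\ln T)(k+r)}T\Big)^r\le G\,T^{-r/2}.$$
Fix the algorithm's random bits and run it on $f_0$. Take a union bound over its at most $2^r$ queries and the first $T+1$ prefixes of its output $S$. With probability at least $1-\frac1T$, it also outputs $S$ on $f$, and $c^T(f,S)=c^T(f_0,S)$.

*The cost under $f_0$.* Define
$$\rho(t)=\min\Big\{\sum_gw_ge^{-a_g}:a_g\ge0,\ \sum_ga_g\le t\Big\}.$$
Every schedule satisfies $1-f_0(S_{\langle t\rangle})\ge\rho(t/k)/W-1/T$. Also $We^{-t}\le\rho(t)\le We^{-t/G}$. Since $kG=O(T^{1-\delta})$,
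$$c^T(f_0,S)\ge\frac kW\int_0^\infty\rho-kGe^{-T/(kG)}-1\ge\big(1-O(T^{-\delta})\big)\frac kW\int_0^\infty\rho .$$
By the Lagrange conditions, the minimizer is $a_g=(\ln(w_g/\lambda))^+$, where $\lambda$ is chosen so that $\sum_ga_g=t$. In this parametrization $dt=-\mu(\lambda)\,d\lambda/\lambda$, and
$$\rho=\sum_g\min\{w_g,\lambda\}=\int_0^\lambda\mu\ge F(\lambda).$$
Therefore $\int_0^\infty\rho\,dt\ge\int_0^\infty FF'\,d\lambda/\lambda=A^2I/2$. Comparing with (A.2), the expected ratio is at least
$$\frac{1-O(T^{-\delta})}{\frac14+\nu^2}\ge4-\frac{4\pi^2}{(1-4\delta)^2\ln^2T}-O(T^{-\delta}).$$
Choosing $\delta$ small in terms of $\epsilon'$ proves the theorem. $\square$

**Proof of Lemma 4.** Let $Z_i=\sum_{l\le i}z^l$ and $\Phi_i(Z)=\max_p\{\langle p,Z\rangle-\Psi(p)/\eta_i\}$. We have $\Phi_1(0)=0$ and $\Phi_{i+1}\le\Phi_i$, so
$$\langle u,Z_n\rangle-\frac{\Psi(u)}{\eta_n}\le\Phi_n(Z_n)\le\sum_i\big(\Phi_i(Z_i)-\Phi_i(Z_{i-1})\big).$$
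The maximizer $p^i$ is interior, because $\phi'(0+)=-\infty$. Its optimality condition bounds the $i$th summand by $\langle p^i,z^i\rangle+\eta_i^{-1}\sum_a\sup_{y>0}h_a(y)$. Here, with $p=p^i_a$ and $\zeta=\eta_iz^i_a$,
$$h_a(y)=\zeta(y-p)-\big(\phi(y)-\phi(p)-\phi'(p)(y-p)\big).$$
On $(0,\sqrt2\,p]$ we have $\phi''\ge1/(2p(p+\beta))$. Hence $h_a'(\sqrt2\,p)\le\zeta-\frac{\sqrt2-1}{2(p+\beta)}\le0$. By concavity, the supremum may be restricted to this interval. There
$$h_a(y)\le\zeta(y-p)-\frac{(y-p)^2}{4p(p+\beta)}\le\zeta^2p(p+\beta).\qquad\square$$

**Proof of Lemma 5.** Write $K=D(\beta)$. Since $(p^i_a+\beta)z^i_a\le2$ and $\eta_i\le\frac1{10}$, Lemma 4 applies. Its last term is at most $2\sum_i\eta_i(\Gamma_i-\Gamma_{i-1})$.

Each increment of $\Gamma$ is at most $\min\{N,1/\beta\}\le2K$, so $K+\Gamma_i\le3(K+\Gamma_{i-1})$. The last term is therefore at most
$$\frac{\sqrt{3K}}5\sum_i\frac{\Gamma_i-\Gamma_{i-1}}{\sqrt{K+\Gamma_i}}\le\frac{2\sqrt3}5\sqrt{K(K+\Gamma_n)}\le\sqrt{K(K+\Gamma_n)}.$$
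Finally, $1/\eta_n\le10\sqrt{(K+\Gamma_n)/K}$. $\square$

We now turn to the lower bounds on regret, which share one family of jobs. The job sequences will be random and independent of the algorithm, so we may fix the algorithm's random bits. Let
$$k=\Big\lfloor\frac{\min\{N,T\}}{256}\Big\rfloor,\qquad m=\Big\lfloor\frac Nk\Big\rfloor\ge256,\qquad w=\Big\lfloor\frac T{256k}\Big\rfloor .$$
Then $T/512\le kw\le T/256$. Form $k$ disjoint groups of $m$ actions. For $X\subseteq\mathcal A$, let $n_X(S)$ count the entries of $S$ that lie in $X$, and define
$$f_X(S)=\min\Big\{1,\ \frac{\ell(S)}T+\frac{n_X(S)}w\Big\}.$$
This is a capped additive function, and hence an order-free job.

Each group $g$ will contain a *hidden action* $o_g$. The benchmark performs each hidden action $w$ times and then continues arbitrarily until time $T$. It finishes every $f_X$ by time $T$. If $X$ contains a hidden action, its cost is at most $T/256$.

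For a schedule $S$ with $P=S_{\langle T/16\rangle}$, we have $c^T(f_X,S)\ge\frac T{16}(1-f_X(P))$. Thus, for random $X$ and $S$,
$$\mathbb E\big[\min\{1,n_X(P)/w\}\big]\le\frac58\quad\Longrightarrow\quad\mathbb E[c^T(f_X,S)]\ge\frac{5T}{256}.\tag{A.3}$$
This exceeds four times $T/256$ by $T/256$.

**Proof of Theorem 7.** Let $d=\lfloor\log_{256}m\rfloor\ge1$, and start with $256^d$ candidates in each group. We generate sets $X_1,\dots,X_M$ in $d$ phases of $\lceil k/2\rceil$ steps. Thus $M=\Theta(k\ln m)=\Theta(D)$.

In each step, choose uniformly among the groups not yet used in the phase; there are at least $k/2$ of them. Split that group's candidates into 256 equal parts and choose one uniformly. It becomes both the next set $X_l$ and the group's new candidate set. At the end, let $o_g$ be any surviving candidate of group $g$. Every $X_l$ then contains a hidden action.

Given $X_1,\dots,X_{l-1}$, any fixed action lies in $X_l$ with probability at most $2/(256k)$. So a schedule chosen with no further information about $X_l$ has
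$$\mathbb E\big[n_{X_l}(P)/w\big]\le\frac T{16}\cdot\frac2{256\,kw}\le\frac14,$$
and (A.3) applies. For full information, present $f_{X_1},f_{X_2},\dots$ for $\min\{n,M\}$ rounds, followed by trivial jobs. The expected regret is at least $\min\{n,M\}\,T/256$.

This bound also holds with priced feedback, so for that model we may assume $n\ge M$. Form $M$ epochs of $h=\lfloor n/M\rfloor$ rounds, with trivial jobs in any remaining rounds. In epoch $l$, each job is independently $f_{X_l}$ with probability $\rho=\min\{1,\sqrt{C/h}\}$, and trivial otherwise.

Let $Q$ be the expected number of purchases in epoch $l$. A purchase is decided without knowledge of the current job. Hence the algorithm sees a nontrivial job in the epoch with probability at most $\rho Q$. Until it does, it selects the schedules that it would select if the whole epoch were trivial, and (A.3) applies to those schedules.

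Whether a round is nontrivial is independent of $X_l$ and of the past. The expected cost in the epoch is therefore at least $\rho hT(\frac5{256}-\rho Q)$. Including payments, the epoch contributes expected regret at least
$$\frac{\rho hT}{256}+TQ(C-\rho^2h)\ge\frac{\rho hT}{256}.$$
The total is $\Omega(T\min\{n,\sqrt{CDn}\})$. Taking the larger of this and the full-information bound proves the theorem. $\square$

**Proof of Theorem 8.** If $N<T$, then $D\ge N\ln2$ and Theorem 7 suffices. So assume $N\ge T$. Then $w=1$, $k\ge T/512$ and $km\ge\frac{255}{256}N$.

Draw the hidden actions independently and uniformly from their groups. For a threshold $q$ chosen below, let $n'=\min\{n,\lfloor kq/(32T)\rfloor\}$. Draw each of the first $n'$ jobs independently. For each $g$, the job is $f_{\{o_g\}}$ with probability $1/(2k)$. It is $f_\emptyset$ with probability $\delta=2^{-12}$, and it is trivial otherwise. All later jobs are trivial.

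A round *tests* an action if the action is among the first $T$ entries of the selected schedule. Fix a group $g$. The *null environment* replaces $f_{\{o_g\}}$ by $f_\emptyset$ wherever it is drawn. These two jobs agree on every prefix of a schedule that does not test $o_g$.

The *transcript* lists the schedules and feedback of the first $n'$ rounds. It stops at the first schedule that brings the number of tests in group $g$ above $q$, and omits that round's feedback. Let $\Delta$ be the total variation distance between the joint laws of the hidden actions and the transcript in the two environments.

In the null environment, the transcript is independent of $o_g$. So the expected number of rounds with recorded feedback that test $o_g$ is at most $q/m$. We choose $q$ to make $\Delta\le\frac1{32}$.

- *Partially transparent feedback.* Use the same random draws in both environments. The transcripts can first differ only on a round that tests $o_g$ and draws group $g$. Thus $\Delta\le q/(2km)$, and we take $q=km/16$.
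- *Opaque feedback.* If $\ell(S_i)\ge T$, the feedback is 1. Otherwise it is either 1 or $\ell(S_i)/T$. Given the hidden actions and the past, the probability of 1 lies in $[\frac12-\delta,1-\delta]$ in both environments. The two probabilities differ by $1/(2k)$ if $o_g$ is tested, and otherwise agree. Bernoulli laws satisfy $\mathrm{KL}(p\,\|\,p')\le(p-p')^2/(p'(1-p'))$. By the chain rule, the divergence of the null law from the true law is at most $q/(2\delta k^2m)$. Pinsker's inequality gives $\Delta\le\sqrt{q/(4\delta k^2m)}$, and we take $q=\delta k^2m/256$.

Fix $i\le n'$ and let $P_i=(S_i)_{\langle T/16\rangle}$. Consider the event that group $g$ receives at most $q$ tests, that $P_i$ contains at most $m/4$ actions of group $g$, and that $o_g$ occurs in $P_i$. It is determined by the transcript and $o_g$. Its probability is at most $\frac14$ in the null environment, and hence at most $\frac14+\frac1{32}$ in the true one.

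In any run, the fraction of groups with more than $q$ tests is at most $n'T/(kq)\le\frac1{32}$. The fraction with more than $m/4$ actions in $P_i$ is at most $T/(4km)<0.26$. Therefore
$$\frac1k\sum_g\mathbb P[o_g\text{ occurs in }P_i]\le\frac14+\frac1{32}+\frac1{32}+0.26<\frac58 .$$
So (A.3) applies conditionally on job $i$ being one of the $f_{\{o_g\}}$, an event of probability $\frac12$. Round $i$ contributes expected regret at least $\frac12\cdot\frac T{256}-4\delta T=\frac T{1024}$, and the total is at least $n'T/1024$.

Finally, $kq/(32T)$ is $\Omega(N)$ in the first model and $\Omega(TN)$ in the second. If it is less than 1, the claimed bound is $O(T)$ and follows from Theorem 7. $\square$
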